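\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathbf G}
\newcommand{\W}{\mathbf W}
\newcommand{\Ron}{R^{\rm on}}
\newcommand{\Rall}{R^{\rm all}}

\title{The Manifold Limit of Wireless Power Allocation\\ with Rayleigh Fading and Dominant Direct Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotically optimal sum rate of $m$ wireless links sampled from a compact manifold, with independent Rayleigh fading and interference treated as noise. It is $(1+o(1))\Cp\cdot\log m$, where $\Cp$ is a potential-theoretic capacity of the manifold for the path loss kernel. The formula holds for arbitrary power control if the mean gains are symmetric and the direct links have a 3\,dB margin. It holds for on--off control, with no margin, if the relative path losses in dB are nonnegative and satisfy the triangle inequality. If the kernel is also symmetric and positive semidefinite, the limit problem is convex. An explicit ReLU network, on the manifold or on the graph, then approaches the global optimum as its depth grows, and we bound its loss under absolute perturbations of the graph Laplacian. The relative error terms in our finite-network bounds do not involve $m$. For bounded power-law path loss, this gives the optimum at every diverging interference level, with a transition when the path loss exponent equals the dimension.
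\end{abstract}

\section{Introduction}

Choosing transmit powers to maximize the sum rate of an interference network is NP-hard \cite{luo}. Graph neural networks (GNNs) give good policies in practice and can be reused on networks of other sizes \cite{eisen,shen}. To explain this, Wang, Ruiz, Eisen and Ribeiro \cite{wang} replace a large network by a manifold, pose an allocation problem on it, and show that manifold neural networks (MNNs) are stable to perturbations of the Laplace--Beltrami operator. Recent work proves transferability across random geometric graphs \cite{camargo1,camargo2}. These guarantees compare a neural network with itself on another input. They leave open whether the \emph{optimal} allocation has a manifold limit, what that limit is, and whether a stable and transferable policy can reach it.

The difficulty is that an optimal policy sees all $m^2$ fading coefficients. It can search for links whose mutual interference happens to be weak, and it can tune their powers. The interference on such a set is far from its mean, so a law of large numbers does not apply. The closest result is due to Ebrahimi, Maddah-Ali and Khandani \cite{emk}. When all gains are identically distributed and powers are on--off, they prove that the optimum is $(1+o(1))\log m$ and is attained by thresholding the direct gains. Abouei et al.\ \cite{abouei} treat decentralized policies with weaker, identically distributed cross gains. With path loss, threshold policies have been analyzed in \cite{weber,baccelli}. To our knowledge, no matching converse for the centralized sum rate was known in the presence of geometry.

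We prove such a converse. Its leading constant is a capacity, in the sense of potential theory, of the matrix of mean gains. It applies to arbitrary powers under symmetry and a 3\,dB margin, and to on--off powers under a triangle inequality. In both cases it is attained in the manifold limit by a policy that ignores the fading of all cross links. For positive semidefinite kernels, such a policy is computed to any accuracy by a neural network whose filter coefficients are all $0$ or $1$. The main step of the proof weights the links and applies a union bound to every level set of the weights. A suitable choice of weights turns the resulting inequality into an energy bound.

Section \ref{sec:problem} sets up the problem, its limit and the neural network. Section \ref{sec:analysis} states the converse, the performance and stability guarantee, and the limit theorem. Section \ref{sec:power} treats power-law path loss. The theorems are proved in the appendices.

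\section{Optimal Resource Allocation}\label{sec:problem}

Consider $m$ transmitter--receiver pairs. The gain from transmitter $j$ to receiver $i$ is $g_{ij}\xi_{ij}$. The matrix $\G=(g_{ij})$ of mean gains is nonnegative, and the $\xi_{ij}$ are independent exponential variables of mean one. We write $f_i=g_{ii}$ and normalize the noise and the peak power to one. A power vector $p$ has sum rate
\[
R(p)=\sum_{i=1}^m\log(1+\mathrm{SINR}_i),\qquad
\mathrm{SINR}_i=\frac{f_i\xi_{ii}p_i}{1+\sum_{j\ne i}g_{ij}\xi_{ij}p_j}.
\]
Our benchmarks are the optima with full channel knowledge,
\[
\Ron=\E\max_{p\in\{0,1\}^m}R(p),\qquad \Rall=\E\max_{p\in[0,1]^m}R(p).
\]
Throughout, $1/\kappa\le f_i\le\kappa$ for a fixed $\kappa\ge1$, and $c$ denotes constants that depend only on $\kappa$.

In the manifold model, $\M$ is a compact manifold with a probability measure $\mu$ of full support. The path loss kernel $G:\M\times\M\to(0,\infty)$ and the signal $f:\M\to[1/\kappa,\kappa]$ are continuous. The links $u_1,\dots,u_m$ are independent samples of $\mu$, with $f_i=f(u_i)$ and $g_{ij}=G(u_i,u_j)$ for $i\neq j$. Expectations then include the positions. For a finite positive measure $\nu$, put $\mathcal G\nu(u)=\int G(u,v)\,d\nu(v)$.

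\begin{definition}[Capacity]
The capacities of the graph and of the manifold are
\begin{equation}\label{eq:cap}
\Cp(\G)=\sup_{x\ge0}\sum_{i:x_i>0}\frac{f_ix_i}{(\G x)_i},\qquad
\Cp(G,f)=\sup_{\nu\ne0}\int\frac{f}{\mathcal G\nu}\,d\nu .
\end{equation}
\end{definition}

The second problem is a manifold allocation problem of the kind proposed in \cite{wang}, with $\nu$ the distribution of active transmitters. For symmetric kernels it reduces to Gauss's variational problem \cite{landkof}. Define
\[
\mathcal E(\nu)=\iint G\,d\nu\,d\nu,\qquad J(\nu)=2\int\sqrt f\,d\nu-\mathcal E(\nu).
\]
On the graph, these are $\mathcal E(x)=x^\top\G x$ and $J(x)=2\sum_i\sqrt{f_i}\,x_i-\mathcal E(x)$.

\begin{proposition}\label{prop:gauss}
For symmetric gains, on the graph or on the manifold, $\Cp=\sup_\nu J(\nu)$. Consequently
\begin{equation}\label{eq:rayleigh}
\Cp=\sup_{\nu\neq0}\Big(\int\sqrt f\,d\nu\Big)^2\Big/\mathcal E(\nu),
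\end{equation}
and $J(\nu)\ge0$ implies $\int\sqrt f\,d\nu\le2\Cp$ and $\mathcal E(\nu)\le4\Cp$.
\end{proposition}

\begin{proof}
The inequality $f/z\ge2\sqrt f-z$ gives $J(\nu)\le\Cp$. Conversely, let $h=\sqrt f/\mathcal G\nu$ on the support of $\nu$. By symmetry and $2h(u)h(v)\le h(u)^2+h(v)^2$,
\[
\mathcal E(h\nu)\le\int h^2\,\mathcal G\nu\,d\nu=\int\sqrt f\,h\,d\nu=\int\frac f{\mathcal G\nu}\,d\nu .
\]
Hence $J(h\nu)\ge\int f/\mathcal G\nu\,d\nu$. Maximizing $J(s\nu)$ over $s>0$ gives \eqref{eq:rayleigh}. The last claim follows from \eqref{eq:rayleigh} and $\mathcal E(\nu)\le2\int\sqrt f\,d\nu$.
\end{proof}

For $f=1$ the capacity is the reciprocal of the least energy of a probability measure. In that case Proposition \ref{prop:gauss} is part of the maximum diversity theorem of Leinster, Meckes and Roff \cite{lm,lr}.

\subsection{Resource Allocation with Manifold Neural Networks}

Our policies compute a score $x_i\ge0$ for each link from the mean gains. Given a parameter $D\ge16$, which represents the interference level, link $i$ transmits at full power if
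\begin{equation}\label{eq:rule}
e^{-\xi_{ii}}\le q_i:=\min\{x_i\log^2D,\ D^{-1}\log^3D\}
\end{equation}
and is silent otherwise. This is the threshold rule of \cite{emk,weber} with a separate threshold for each link. Its mean total power is at most $mD^{-1}\log^3D$, so it meets any average power budget of at least that size.

For symmetric $\G$, let $n_i=D+\sum_jg_{ij}$ and $\W_{ij}=g_{ij}/\sqrt{n_in_j}$. The matrix $\mathbf L=\mathbf I-\W$ is a regularized normalized Laplacian. With input signal $b_i=\sqrt{f_i/n_i}$, the scores come from the $L$-layer network
\begin{equation}\label{eq:net}
z_0=0,\qquad z_{l+1}=\operatorname{ReLU}(\mathbf Lz_l+b),\qquad x_i=[z_L]_i/\sqrt{n_i}.
\end{equation}
It has two features per layer, one of which carries $b$. We call the resulting policy $\Phi_L$ and write $R(\Phi_L)$ for its expected sum rate. As in \cite{chowdhury}, the network is an unrolled iteration, here projected gradient ascent on $J$.

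In the manifold model these policies use $D=m\delta$, where $\delta=\mathcal E(\mu)$. The recursion \eqref{eq:net} also makes sense on $L^2(\mu)$. Take $n=\delta+\mathcal G\mu$ and $b=\sqrt{f/n}$, and let $\W$ have kernel $G(u,v)/\sqrt{n(u)n(v)}$. The output $\phi_L=z_L/\sqrt n$ is computed once and gives scores $x_i=\phi_L(u_i)/m$ for every $m$. We call this policy $\Phi^\M_L$.

Suppose that $\M$ is closed, $\mu$ is normalized volume, and $G$ is the kernel of a function $h(\mathcal L)$ of the Laplace--Beltrami operator. Examples are heat kernels, and all kernels on a round sphere that depend only on distance. Then $\mathbf L$ is the manifold filter with response $1-h(\lambda)/(2h(0))$, and \eqref{eq:net} is an MNN built from spectral filters as in \cite{wang}.

\section{Optimality and Stability Analysis}\label{sec:analysis}

We use two alternative conditions, each saying that direct links dominate cross links on average.

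\begin{assumption}[3\,dB margin]\label{ass:margin}
For $i\ne j$, $g_{ij}=g_{ji}\le\frac12\sqrt{f_if_j}$. On the manifold, $G(u,v)=G(v,u)\le\frac12\sqrt{f(u)f(v)}$.
\end{assumption}

\begin{assumption}[Triangle inequality]\label{ass:triangle}
For all $i,j,k$, $g_{ij}\le f_i$ and $g_{ij}g_{jk}\le f_jg_{ik}$. On the manifold, $G(u,v)\le f(u)$ and $G(u,v)G(v,v')\le f(v)G(u,v')$.
\end{assumption}

Assumption \ref{ass:triangle} says that $\log(f_i/g_{ij})$ is nonnegative and satisfies the triangle inequality. It does not require symmetry. We write $R^*=\Rall$ under Assumption \ref{ass:margin} and $R^*=\Ron$ under Assumption \ref{ass:triangle}.

\subsection{A converse for finite networks}

\begin{theorem}[Capacity bounds the sum rate]\label{thm:converse}
Let $\G$ satisfy Assumption \ref{ass:margin} or Assumption \ref{ass:triangle}. For all $C\ge\Cp(\G)$ and $D\ge\max\{16,m/C\}$,
\begin{equation}\label{eq:converse}
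R^*\le C\,(\log D+c\log\log D).
\end{equation}
For an arbitrary $\G$, the same bound holds for $\Rall$ if $\Cp(\G)$ is replaced by $\Cp(\mathbf K)$, where
\[
K_{ii}=1,\qquad K_{ij}=\min\Big\{\tfrac12,\sqrt{g_{ij}g_{ji}/(f_if_j)}\Big\}\quad(i\ne j).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:converse}. \end{proof}

One can read $C$ as the number of cells that the geometry can reuse, and $\log(m/C)$ as the multiuser diversity gain in each cell. For $g_{ij}\equiv1$ the capacity is one, and we recover the converse of \cite{emk} to first order.

\subsection{Neural network performance and stability}

As in \cite{wang}, we model measurement errors by an absolute perturbation of the Laplacian. The perturbation must not depend on the current fading. For symmetric $\G$, define
\[
\Cp_L(\G)=\max_{x\ge0}\Big\{J(x)-\frac1L\sum_in_ix_i^2\Big\},
\]
which increases to $\Cp(\G)$ as $L\to\infty$.

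\begin{theorem}[Performance and stability]\label{thm:net}
Let $\G$ be symmetric and positive semidefinite, and let $D\ge16$. Let $z_L'$ and $\Phi'_L$ be obtained by running \eqref{eq:net} with $\mathbf L+\mathbf A$ in place of $\mathbf L$, where $\|\mathbf A\|\le\epsilon\le L^{-3/2}$ in operator norm. Then $\|z_L'-z_L\|\le2\epsilon L^2\|b\|$ and
\begin{equation}\label{eq:perf}
R(\Phi_L')\ge\Cp_L(\G)\log D-c\Cp(\G)\big(\epsilon L^{3/2}\log D+L+\log\log D\big).
\end{equation}
If in addition Assumption \ref{ass:margin} or \ref{ass:triangle} holds and $D=\frac1m\sum_{i,j}g_{ij}$, then
\begin{equation}\label{eq:ratio}
\frac{R(\Phi'_L)}{R^*}\ge\frac{\Cp_L(\G)}{\Cp(\G)}-c\Big(\epsilon L^{3/2}+\frac{L+\log\log D}{\log D}\Big).
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{app:net}. \end{proof}

Inequality \eqref{eq:ratio} compares the perturbed policy with the global optimum. Its error term involves neither $m$ nor a spectral gap. Positive semidefiniteness makes $J$ concave. For general symmetric matrices, computing the capacity includes computing the independence number of a graph \cite{ms}.

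\subsection{The manifold limit and transferability}

\begin{theorem}[Manifold limit]\label{thm:limit}
Fix $(\M,\mu,G,f)$ satisfying Assumption \ref{ass:margin} or Assumption \ref{ass:triangle}, and let $m\to\infty$.
\begin{enumerate}
\item[(i)] Both $R^*/\log m$ and $\Ron/\log m$ converge to $\Cp(G,f)$.
\item[(ii)] If $G$ is symmetric and positive semidefinite, then
\[
\lim_{L\to\infty}\liminf_{m\to\infty}\frac{R(\Phi_L)}{R^*}=\lim_{L\to\infty}\liminf_{m\to\infty}\frac{R(\Phi^\M_L)}{R^*}=1.
\]
\item[(iii)] Suppose that Assumption \ref{ass:margin} holds and $J$ has a unique maximizer $\nu^*$. For any sequence of policies with expected sum rate $(1-o(1))\Rall$,
\[
\frac1{\log m}\sum_i\log(1+\mathrm{SINR}_i)\,\delta_{u_i}\longrightarrow\sqrt f\,\nu^*
\]
weakly, in probability, where $\delta_u$ is the unit mass at $u$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:limit}. \end{proof}

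Part (i) identifies \eqref{eq:cap} as the limit of the allocation problem. By part (ii), for each accuracy a single network of fixed depth is near-optimal at all large sizes. Part (iii) says that every asymptotically optimal policy, however it is computed, distributes its throughput according to the same equilibrium measure.

Some domination by the direct links is necessary. If $f=1$ and $G\equiv\gamma$, the capacity is $1/\gamma$. For $\gamma=1$, the centralized on--off scheme of \cite{ek} has sum rate arbitrarily close to $\log m$, to first order, at arbitrarily large rates per link. Multiplying the cross gains by $\gamma>1$ costs each link at most $\log\gamma$. Thus part (i) fails for every $\gamma>1$.

\section{Power-Law Networks}\label{sec:power}

Theorems \ref{thm:converse} and \ref{thm:net} also allow the network to grow in extent. Let $\M$ be a smooth closed $d$-dimensional submanifold of Euclidean space, with normalized volume $\mu$. Fix $\beta>0$ and $0<\gamma\le1$, and take
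\begin{equation}\label{eq:power}
f=1,\qquad G(u,v)=\gamma\,(1+|u-v|/\ell)^{-\beta},
\end{equation}
where $|u-v|$ is Euclidean distance. Shrinking $\ell$ is the same as enlarging $\M$. For $\beta<d$, let $I_\beta(\nu)=\iint|u-v|^{-\beta}d\nu\,d\nu$ be the Riesz energy, and let $I^*_\beta$ be its minimum over probability measures on $\M$.

\begin{theorem}[Power-law path loss]\label{thm:power}
In the model \eqref{eq:power}, let $\ell=\ell_m\to0$ and suppose that $D=m\mathcal E(\mu)\to\infty$, however slowly. Then
\[
\Ron=(\chi+o(1))\,\frac{m\log D}{D},\qquad
\chi=\begin{cases}I_\beta(\mu)/I_\beta^*,&\beta<d,\\ 1,&\beta\ge d.\end{cases}
\]
The same formula holds for $\Rall$ if $\gamma\le\frac12$ or $\beta\le d$. Moreover, $\lim_{L}\liminf_mR(\Phi_L)/\Ron=1$. If $\beta\ge d$, the rule \eqref{eq:rule} with constant scores $x_i=1/D$ already attains $(1-o(1))\Ron$.
\end{theorem}
\begin{proof} See Appendix \ref{app:power}. \end{proof}

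For $\beta<d$ the optimum is governed by the Riesz capacity $1/I^*_\beta$, and so by the global shape of $\M$. For $\beta>d$ it is governed by the volume, and $D$ is asymptotically proportional to the mean number of links in a ball of radius $\ell$. Since $D$ may diverge arbitrarily slowly, the theorem describes extended networks of large fixed density, with a relative error that vanishes as the density grows. In that regime a common threshold on the direct gain, as in opportunistic Aloha \cite{baccelli}, is first-order optimal among all centralized on--off policies.

\section{Conclusions}

Under Rayleigh fading and either of two domination conditions, sum rate maximization has a manifold limit whose value is a capacity. For symmetric positive semidefinite kernels this limit is convex, and a stable neural network that is reused across sizes approaches the global optimum. These are first-order results. The relative error in our bounds decays only like $\log\log D/\log D$, so cross-link fading may still be useful at moderate densities. We do not know whether the on--off formula holds for every symmetric kernel with $G\le f=1$.

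\appendix

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

We always have $\Rall\le\kappa m\le\kappa DC$. By enlarging $c$, we may therefore assume that $D$ exceeds any given constant depending on $\kappa$. Put
\[
\Lambda=\log D,\qquad\eta=1/\Lambda,\qquad F_{ij}=g_{ij}/f_i,\qquad
\mathcal N=\{(1+\eta)^k:k\in\mathbb Z\}\cap[D^{-3},D].
\]
The grid $\mathcal N$ contains $1$ and has at most $9\Lambda^2$ points. For a set $S$ of links and positive vectors $p,t,w$ indexed by $S$, define
\[
w_{ij}=\min\{w_i,w_j\},\qquad
\theta_{ij}=\frac{w_it_iF_{ij}p_j}{w_{ij}p_i},\qquad
\Psi(w)=\sum_{i\ne j\in S}w_{ij}\log(1+\theta_{ij}),
\]
where sums run over ordered pairs. Since $a\log(1+a'/a)$ is nondecreasing in both $a$ and $a'$, the function $\Psi$ is nondecreasing in each $w_i$. Call $(S,p,t)$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
\xi_{ii}\ge t_i\sum_{j\in S\setminus\{i\}}F_{ij}\xi_{ij}p_j/p_i\qquad\text{for all }i\in S.
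\end{equation}

\begin{lemma}\label{lem:weights}
There is a random variable $X\ge0$ with $\E X\le c\log\Lambda$ for which the following holds simultaneously for all $S$ and all $p,t,w\in\mathcal N^S$. If $(S,p,t)$ is feasible, $V\ge\sum_iw_i$, $H\ge1$ and $\max_iw_i\le HV/m$, then
\[
\Psi(w)\le(1+\eta)V\big(\log(eH)+X\big).
\]
\end{lemma}

\begin{proof}
For a set $T$ with labels $(p_i,t_i,w_i)\in\mathcal N^3$, $i\in T$, let
\[
Z_T=\sum_{i\in T}\xi_{ii}+\sum_{i\ne j\in T}\big[\log(1+\theta_{ij})-\theta_{ij}\xi_{ij}\big].
\]
This depends only on the labels in $T$. Let $\lambda=1/(1+\eta)$. For an exponential variable $\xi$ we have $\E e^{\lambda\xi}=1+\Lambda$ and $\E[(1+\theta)e^{-\theta\xi}]=1$. Independence and Jensen's inequality give $\E e^{\lambda Z_T}\le(1+\Lambda)^{|T|}$.

Let $X$ be the positive part of the maximum of $\lambda Z_T/|T|-\log(em/|T|)$ over all nonempty labeled sets. Put $M=(1+\Lambda)|\mathcal N|^3$. Markov's inequality and $\binom mk\le(em/k)^k$ give
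\[
\mathbb P(X>s)\le\sum_{k\ge1}(Me^{-s})^k\qquad(s\geq0).
\]
Hence $\E X\le\log(2M)+1\le c\log\Lambda$.

Multiplying \eqref{eq:feasible} by $w_i$ gives $w_i\xi_{ii}\ge\sum_{j\in S\setminus\{i\}}w_{ij}\theta_{ij}\xi_{ij}$. With $T_\tau=\{i\in S:w_i>\tau\}$, it follows that
\[
\Psi(w)\le\sum_{i\in S}w_i\xi_{ii}+\sum_{i\ne j\in S}w_{ij}\big[\log(1+\theta_{ij})-\theta_{ij}\xi_{ij}\big]=\int_0^{HV/m}Z_{T_\tau}\,d\tau .
\]
By definition of $X$, we have $Z_{T_\tau}\le(1+\eta)\varphi(|T_\tau|)$, where $\varphi(k)=k(\log(em/k)+X)$ and $\varphi(0)=0$. The function $\varphi$ is concave and nondecreasing on $[0,m]$. The average of $|T_\tau|$ over the interval of integration is at most $m/H$. Jensen's inequality finishes the proof.
\end{proof}

\paragraph{Reduction to the grid.}
Fix the fading and any $p\in[0,1]^m$. Links with $\xi_{ii}>2\Lambda$ have total rate at most
\[
Y=\kappa\sum_i\xi_{ii}\mathbf 1\{\xi_{ii}>2\Lambda\},\qquad\E Y=\kappa m(2\Lambda+1)D^{-2}\le C.
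\]
Links with $\mathrm{SINR}_i<1/D$ have total rate at most $m/D\le C$. Let $S$ consist of the remaining links. On $S$ we have $1/D\le\mathrm{SINR}_i\le2\kappa\Lambda p_i$, and so $p_i\ge D^{-2}$.

Let $t_i$ be $\mathrm{SINR}_i/(1+\eta)$ rounded down to $\mathcal N$. Then round each $p_i$, $i\in S$, down to $\mathcal N$. Each ratio $p_j/p_i$ grows by a factor of at most $1+\eta$, so the rounded triple $(S,p,t)$ is feasible. Put
\[
r_i=\log(1+t_i),\qquad\rho=\sum_{i\in S}r_i,\qquad\bar r=\log(1+2\kappa\Lambda).
\]
Then $r_i\le\bar r$. By concavity of the logarithm, the original sum rate $R$ satisfies
\begin{equation}\label{eq:reduction}
\rho\le R\le(1+\eta)^2\rho+C+Y.
\end{equation}

\paragraph{Arbitrary powers.}
Let $C\ge\Cp(\mathbf K)$. We weight each link by its own rate, $w=r$. Consider a pair with $r_i\ge r_j$. The powers cancel in the product $\theta_{ij}\theta_{ji}$, and $t_j\ge r_j$. Therefore
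\[
\sqrt{\theta_{ij}\theta_{ji}}\ge K_{ij}\frac{\sqrt{r_it_ir_jt_j}}{r_j}\ge K_{ij}\sqrt{r_i(e^{r_i}-1)}\ge2K_{ij}(e^{r_i/2}-1).
\]
The last step follows from $r_i/4\ge\tanh(r_i/4)$. We also have $(1+\theta_{ij})(1+\theta_{ji})\ge(1+\sqrt{\theta_{ij}\theta_{ji}})^2$. So the two terms of this pair in $\Psi(r)$ add up to at least
\[
2r_j\log\big(1+2K_{ij}(e^{r_i/2}-1)\big)\ge2K_{ij}r_ir_j ,
\]
where we used concavity and $2K_{ij}\le1$. Adding the diagonal terms gives $\sum_{i,j\in S}K_{ij}r_ir_j\le\Psi(r)+\bar r\rho$.

Suppose $\rho\ge C$. Round $r$ up to $\mathcal N$, which does not decrease $\Psi$. Since $\rho\ge m/D$, Lemma \ref{lem:weights} applies with $V=(1+\eta)\rho$ and $H=D\bar r$. It yields
\begin{equation}\label{eq:energy}
\sum_{i,j\in S}K_{ij}r_ir_j\le\rho\,\Lambda',\qquad
\Lambda':=\bar r+(1+\eta)^2\big(\log(eD\bar r)+X\big).
\end{equation}
By \eqref{eq:rayleigh}, the left side is at least $\rho^2/C$. Thus $\rho\le C\Lambda'$, which is also true when $\rho<C$. The variable $\Lambda'$ does not depend on $p$, and $\E\Lambda'\le\Lambda+c\log\Lambda$. Together with \eqref{eq:reduction}, this proves the bound on $\Rall$. Under Assumption \ref{ass:margin}, the substitution $x_i\mapsto\sqrt{f_i}\,x_i$ in Proposition \ref{prop:gauss} shows that $\Cp(\mathbf K)=\Cp(\G)$.

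\paragraph{On--off powers.}
Let Assumption \ref{ass:triangle} hold and let $p=1$ on $S$. We use the weights $v_i=1/\sum_{j\in S}F_{ij}$, which are analogous to the Caro--Wei weights for independent sets. They satisfy $v_i\le1$. Taking $x$ to be the indicator of $S$ in \eqref{eq:cap} gives $\sum_iv_i\le C$.

Summing $F_{ij}F_{jk}\le F_{ik}$ over $k\in S$ gives $F_{ij}v_i\le v_j$. Since also $F_{ij}\le1$, we get $F_{ij}v_i\le\min\{v_i,v_j\}$. By concavity, the $(i,j)$ term of $\Psi(v)$ is then at least $F_{ij}v_ir_i$. Hence
\[
\Psi(v)\ge\sum_{i\in S}r_i(1-v_i)\ge\rho-\bar rC.
\]
Let $w_i\le1$ be the least point of $\mathcal N$ with $w_i\ge v_i$. Then $\sum_iw_i\le(1+\eta)(C+mD^{-3})\le(1+\eta)^2C$. Lemma \ref{lem:weights} with $V=(1+\eta)^2C$ and $H=D$ gives
\[
\rho\le C\big[\bar r+(1+\eta)^3(\Lambda+1+X)\big].
\]
Inserting this in \eqref{eq:reduction} and taking expectations proves the bound on $\Ron$. \qed

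\section{Proof of Theorem \ref{thm:net}}\label{app:net}

Suppose that link $i$ transmits when $e^{-\xi_{ii}}\le q_i$, for deterministic $q_i\in[0,1]$. It is then active with probability $q_i$, and in that case $\xi_{ii}\ge\log(1/q_i)$. Its interference is independent of $\xi_{ii}$, and its rate is convex in the interference. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E R\ge\sum_{i:q_i>0}q_i\log\Big(1+\frac{f_i\log(1/q_i)}{1+\sum_{j\ne i}g_{ij}q_j}\Big).
\end{equation}
In the rest of this appendix, $C=\Cp(\G)$ and $\Lambda=\log D$.

\begin{lemma}\label{lem:threshold}
For symmetric $\G$ and deterministic scores $x\ge0$, the rule \eqref{eq:rule} satisfies
\[
\E R\ge\Lambda J(x)-c\,(C\log\Lambda+D\|x\|^2).
\]
\end{lemma}

\begin{proof}
Since $J(x)\le C$, we may assume that $D$ is large. Put $y_i=\min\{x_i,\Lambda/D\}$ and $a=\Lambda-3\log\Lambda>0$. Then $q=\Lambda^2y$ and $\log(1/q_i)\ge a$. Apply $\log(1+s)\ge s/(1+s)$ and then $f/z\ge2\sqrt f-z$ in \eqref{eq:jensen}. This gives
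\[
\E R\ge a\sum_i\frac{f_iy_i}{(\G y)_i+2\kappa/\Lambda}\ge aJ(y)-2\kappa\sum_iy_i .
\]
If $J(y)\ge0$, Proposition \ref{prop:gauss} gives $\sum_iy_i\le2\sqrt\kappa\,C$, and so $\E R\ge\Lambda J(y)-cC\log\Lambda$. If $J(y)<0$, this last bound is trivial. Finally, $\mathcal E(y)\le\mathcal E(x)$ and $x_i-y_i\le Dx_i^2/\Lambda$. Hence $\Lambda J(y)\ge\Lambda J(x)-2\sqrt\kappa\,D\|x\|^2$.
\end{proof}

We next apply the standard estimate for projected gradient steps \cite{beck}, whose proof we include. Symmetry and nonnegativity give $x^\top\G x\le\sum_in_ix_i^2$, so $0\preceq\W\preceq\mathbf I$. Let
\[
Q(z)=2\langle b,z\rangle-\langle z,\W z\rangle=J(z/\sqrt n).
\]
A layer maps $z$ to the projection $z^+$ of $z+b-\W z$ on the nonnegative cone. For every $y\ge0$,
\begin{align*}
Q(y)-Q(z^+)&\le2\langle b-\W z,y-z^+\rangle+\|z^+-z\|^2\\
&\le2\langle z^+-z,y-z^+\rangle+\|z^+-z\|^2=\|y-z\|^2-\|y-z^+\|^2 .
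\end{align*}
The first inequality uses $0\preceq\W\preceq\mathbf I$, and the second is the projection inequality. Taking $y=z$ shows that $Q(z_l)$ is nondecreasing. Summing over layers then gives
\begin{equation}\label{eq:pg}
l\big(Q(y)-Q(z_l)\big)\le\|y\|^2-\|y-z_l\|^2 .
\end{equation}
In particular $Q(z_L)\ge\Cp_L(\G)\geq0$. Taking $y=0$ gives $\|z_l\|^2\le lC$, and so $\|b\|=\|z_1\|\le\sqrt C$. Also $\|z_l\|\le l\|b\|$, because $\|\mathbf L\|\le1$.

The errors $e_l=\|z_l'-z_l\|$ satisfy $e_{l+1}\le(1+\epsilon)e_l+\epsilon\|z_l\|$. Since $\epsilon L\le1$,
\[
e_L\le3\epsilon\sum_{l<L}\|z_l\|\le\min\{2\epsilon L^2\|b\|,\ 3\epsilon L^{3/2}\sqrt C\}.
\]
Proposition \ref{prop:gauss} gives $\|\W z_L\|^2\le\langle z_L,\W z_L\rangle\le4C$. Therefore
\[
Q(z_L')\ge Q(z_L)-2\|b-\W z_L\|e_L-e_L^2\ge\Cp_L(\G)-27\epsilon L^{3/2}C .
\]
The perturbed scores satisfy $D\|x'\|^2\le\|z_L'\|^2\le16LC$. Lemma \ref{lem:threshold} now proves \eqref{eq:perf}.

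If $D=\frac1m\sum_{i,j}g_{ij}$, the all-ones vector in \eqref{eq:rayleigh} shows that $m/C\le\kappa D$. Theorem \ref{thm:converse} then gives $R^*\le C(\Lambda+c\log\Lambda)$. Combining this with \eqref{eq:perf} proves \eqref{eq:ratio}. \qed

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

Write $C=\Cp(G,f)$. Either assumption implies $G(u,u)\le f(u)$. Testing \eqref{eq:cap} with $\nu=\sum_ix_i\delta_{u_i}$ therefore gives $\Cp(\G)\le C$ for every sample. The matrix $\G$ inherits the assumption from the kernel. It also inherits positive semidefiniteness, since it is the kernel matrix plus a nonnegative diagonal.

\paragraph{Part (i).}
Theorem \ref{thm:converse} with $D=m/C$ gives $R^*\le(C+o(1))\log m$. For the lower bound, fix a continuous $\psi>0$ and take $q_i=\psi(u_i)\log^2m/m$. Average \eqref{eq:jensen} over the positions and use convexity once more:
\[
\Ron\ge\log^2m\int\psi\log\Big(1+\frac{f\log\big(m/(\psi\log^2m)\big)}{1+\mathcal G(\psi\mu)\log^2m}\Big)d\mu
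=(1+o(1))\log m\int\frac{f\psi}{\mathcal G(\psi\mu)}\,d\mu .
\]
The measures $\psi\mu$ are weakly dense because $\mu$ has full support. The functional in \eqref{eq:cap} is weakly continuous on nonzero measures, since $G$ is positive and weak convergence of measures implies uniform convergence of their potentials. Taking the supremum over $\psi$ proves (i).

\paragraph{Part (ii).}
We prove a statement that allows the kernel to vary, for use in Appendix \ref{app:power}.

\begin{lemma}\label{lem:sample}
Fix $f$, and let $G=G_m$ be symmetric positive semidefinite kernels that all satisfy Assumption \ref{ass:margin} or all satisfy Assumption \ref{ass:triangle}. Put $C=\Cp(G_m,f)$ and $\delta=\mathcal E(\mu)$, and suppose that $D=m\delta\to\infty$. Suppose that for every $\zeta>0$ there is a bounded $\psi\ge0$, independent of $m$, with
\begin{equation}\label{eq:regular}
J(\psi\mu/\delta)\ge(1-\zeta)C\qquad\text{for all large }m.
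\end{equation}
Then $R^*$ and $\Ron$ are both $(1+o(1))C\log D$, and $\lim_L\liminf_mR(\Phi_L)/R^*=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:rayleigh}, $1/\delta\le\kappa C$. Theorem \ref{thm:converse} with $\kappa D$ in place of $D$ gives $R^*\le(1+o(1))C\log D$. Let $B=\sup\psi$ and $x_i=\psi(u_i)/D$. For large $m$, averaging over positions gives
\begin{equation}\label{eq:sample}
\E J(x)\ge J(\psi\mu/\delta)-\frac{\kappa B^2}{D\delta},\qquad
\E\sum_in_ix_i^2\le\frac{B^2m(2D+\kappa)}{D^2}\le\frac{3B^2}{\delta}.
\end{equation}
Thus $\E\Cp_L(\G)\ge(1-\zeta-3\kappa B^2/L-o(1))C$. By \eqref{eq:perf} with $\epsilon=0$,
\[
\liminf_m\frac{R(\Phi_L)}{C\log D}\ge1-\zeta-\frac{3\kappa B^2}{L}.
\]
Let $L\to\infty$ and then $\zeta\to0$, and use $R(\Phi_L)\le\Ron\le R^*$.
\end{proof}

For a fixed kernel, \eqref{eq:regular} follows from Proposition \ref{prop:gauss}, weak density and the continuity of $J$. This proves the claim for $\Phi_L$.

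The proof of \eqref{eq:pg} is valid in $L^2(\mu)$, so $J(\phi_L\mu)\to C$ as $L\to\infty$. For fixed $L$ the function $\phi_L$ is continuous. The scores $x_i=\phi_L(u_i)/m$ therefore satisfy $\E J(x)\to J(\phi_L\mu)$ and $D\|x\|^2=O(1)$. Lemma \ref{lem:threshold} and part (i) prove the claim for $\Phi_L^\M$.

\paragraph{Part (iii).}
Apply the reduction of Appendix \ref{app:converse}, with $D=m/C$, to the powers chosen by the policy. Set
\[
\nu_m=\frac1\Lambda\sum_{i\in S}\frac{r_i}{\sqrt{f_i}}\,\delta_{u_i}.
\]
We have $\rho\le C\Lambda'$, and $\Lambda'/\Lambda\to1$ in mean. By \eqref{eq:reduction} and the hypothesis on the policy, $\E\rho/\Lambda\to C$. Together these imply $\rho/\Lambda\to C$ in probability. Each $r_i$ is at most the true rate of link $i$. So \eqref{eq:reduction} also shows that the total variation distance between $\sqrt f\,\nu_m$ and the measure in (iii) tends to zero in probability.

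We have $\int\sqrt f\,d\nu_m=\rho/\Lambda$. With probability tending to one, $\rho\ge C$, and then \eqref{eq:energy} gives $\mathcal E(\nu_m)\le\rho\Lambda'/\Lambda^2$. Since $J\le C$, it follows that $J(\nu_m)\to C$ in probability. By Proposition \ref{prop:gauss}, the set $\{J\ge0\}$ has bounded mass and is weakly compact. The continuous function $J$ has the unique maximizer $\nu^*$ on this set, so $\nu_m\to\nu^*$ weakly in probability. \qed

\section{Proof of Theorem \ref{thm:power}}\label{app:power}

The kernel \eqref{eq:power} satisfies Assumption \ref{ass:triangle} because $(1+s)(1+s')\ge1+s+s'$ for $s,s'\geq0$. It satisfies Assumption \ref{ass:margin} if $\gamma\le\frac12$. It is positive semidefinite, being a positive mixture of the kernels $e^{-s|u-v|}$. By Lemma \ref{lem:sample}, it suffices to verify \eqref{eq:regular} and to show that $\delta C\to\chi$. Here $1/C$ is the least energy of a probability measure. We use the fact that the balls $B(u,s)$ satisfy $\mu(B(u,s))=(\omega+o(1))s^d$ as $s\to0$, uniformly in $u\in\M$, for a constant $\omega>0$.

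\paragraph{The case $\beta\ge d$.}
With $g(s)=\gamma(1+s/\ell)^{-\beta}$,
\[
\mathcal G\mu(u)=\int_0^\infty\mu(B(u,s))\,|g'(s)|\,ds .
\]
For any fixed $s_0>0$, the range $s>s_0$ contributes $O(\ell^\beta)$. This is negligible against the range $s\le s_0$, which has order $\ell^d$ if $\beta>d$ and order $\ell^d\log(1/\ell)$ if $\beta=d$. Taking $s_0$ small shows that $\mathcal G\mu=(1+o(1))\delta$ uniformly on $\M$. For a probability measure $\nu$, the Cauchy--Schwarz inequality gives
\[
\mathcal E(\nu)\ge\Big(\int\mathcal G\mu\,d\nu\Big)^2\Big/\mathcal E(\mu)=(1+o(1))\delta .
\]
Hence $\delta C\to1$. Since $J(\mu/\delta)=1/\delta$, condition \eqref{eq:regular} holds with $\psi=1$. The constant scores $x_i=1/D$ have $D\|x\|^2=1/\delta$, so the claim about them follows from Lemma \ref{lem:threshold} and \eqref{eq:sample}.

\paragraph{The case $\beta<d$.}
The continuous kernels $G/(\gamma\ell^\beta)=(\ell+|u-v|)^{-\beta}$ increase to $|u-v|^{-\beta}$ as $\ell\downarrow0$. Thus $\delta/(\gamma\ell^\beta)\to I_\beta(\mu)$. Their least energies increase to a limit that is at most $I_\beta^*$. If $\nu$ is a weak limit point of their minimizers, this limit is at least $\iint(\ell'+|u-v|)^{-\beta}d\nu\,d\nu$ for each $\ell'>0$, and hence at least $I_\beta(\nu)$. So the limit is $I_\beta^*$, it is attained by $\nu$, and $\delta C\to\chi$.

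Let $\psi_s\mu$ be obtained from $\nu$ by spreading the mass at each $u$ uniformly over $B(u,s)\cap\M$. The density $\psi_s$ is bounded. The average of the Riesz kernel over $B(u,s)\times B(v,s)$ is $O(\max\{s,|u-v|\}^{-\beta})$, and it tends to $|u-v|^{-\beta}$ for $u\ne v$. Dominated convergence gives $I_\beta(\psi_s\mu)\to I^*_\beta$ as $s\to0$. For fixed $s$, as $\ell\to0$,
\[
\delta\,J(\chi\psi_s\mu/\delta)\longrightarrow2\chi-\chi\,I_\beta(\psi_s\mu)/I^*_\beta .
\]
So \eqref{eq:regular} holds with $\psi=\chi\psi_s$ and $s$ small.

\paragraph{Arbitrary powers when $\beta\le d$.}
Replace $(\gamma,\ell)$ by $(\gamma/2,2^{1/\beta}\ell)$. The new kernel $\gamma(2^{1/\beta}+|u-v|/\ell)^{-\beta}$ is smaller, so $\Rall$ can only increase. It satisfies Assumption \ref{ass:margin}, so the formula already proved applies to it. By the computations above, $\delta$ is asymptotic to a constant times $\gamma\ell^\beta$ for $\beta<d$, and to a constant times $\gamma\ell^d\log(1/\ell)$ for $\beta=d$. The replacement therefore changes $D$ by a factor $1+o(1)$. This gives $\Rall\le(\chi+o(1))\,m\log D/D$, and $\Rall\ge\Ron$ completes the proof. \qed

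\end{document}
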